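# Convergence of Exact Regularization at Free Boundaries with Crosses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact regularization algorithms of Fernández-Cara and Moreno, and their limit case, the thresholding scheme, for the planar problem $-\Delta u\in H(u-W\zeta)$. Here $H$ is Heaviside's graph and $\zeta$ is analytic and positive up to the boundary. We prove that the whole sequence of iterates converges as soon as one of its limit points has a free boundary whose singular points, if any, are crosses. This limit point need not be stable, isolated or nondegenerate. The proof rests on a one-sided Łojasiewicz inequality, which holds even though the second variation is unbounded at a cross. If the domain is Steiner symmetric and $\zeta$ is constant, or affine along the axis of symmetry, convergence follows for every initial datum and every admissible value of the parameters.

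**1. Introduction.** This paper concerns the convergence of the whole sequence of iterates in the methods that Fernández-Cara and Moreno [8] introduced for elliptic problems with a discontinuous nonlinearity. We assume throughout that

$$(1.1)\qquad\begin{aligned}&\Omega\subset\mathbf R^2\text{ is bounded, open and connected, with smooth boundary,}\\&\zeta\in C^2(\overline\Omega)\text{ is real-analytic in }\Omega\text{ and positive on }\overline\Omega.\end{aligned}$$

Let $S$ be the inverse of $-\Delta$ with homogeneous Dirichlet conditions. Let $H$ be Heaviside's graph, with $H(0)=[0,1]$, and let $\mathcal C$ be the set of measurable $p:\Omega\to[0,1]$. For $p\in\mathcal C$ and $W\in\mathbf R$ we set

$$(1.2)\qquad v=Sp-W\zeta,\qquad P(p)=\int_\Omega\zeta p\,dx,\qquad E(p)=\int_\Omega p\,Sp\,dx.$$

We call $(p,W)$ an *equilibrium* if $W>0$ and $p\in H(v)$ a.e. Then $u=Sp$ solves

$$(1.3)\qquad -\Delta u\in H(u-W\zeta)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.$$

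For harmonic $\zeta$, $v$ is the stream function of a steady vortex patch. For $\zeta=1$ it is also the flux function of a plasma with uniform current density. One of the following normalizations is imposed:

- (A) $W>0$ is given;
- (B) $P(p)=I$, where $0<I<P(1)$;
- (C) $E(p)=\eta$, where $0<\eta<E(1)$.

In all three cases, the iteration of [8] has the form

$$(1.4)\qquad p_{k+1}\in H\big(Sp_k-W_k\zeta+\lambda_k(p_k-p_{k+1})\big).$$

For $\lambda_k=0$ it becomes the fixed-point, or thresholding, scheme (see [5], [7]).

It is proved in [8] that subsequences converge to equilibria. For finite-dimensional problems, one usually passes from subsequences to the whole sequence by a Łojasiewicz inequality (see [1], [4]). For the differential problem, the available results concern $\lambda_k=0$ and a prescribed area. Convergence was obtained in one dimension in [11], and for sufficiently large areas in [7]. Recently, Ferreri and Mazari-Fouquer [9] proved convergence on the flat torus for initial data close to a local minimizer with analytic boundary. They apply the inequality of L. Simon [14] to normal deformations of that boundary.

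A general equilibrium, however, may have *singular points*, at which $v=|\nabla v|=0$. We call a singular point $a$ a *cross* if

$$(1.5)\qquad \limsup_{R\to0}R^{-2}\sup_{B(a,R)}|v|=\infty.$$

At a cross, two lobes of the patch touch, each with a right angle, and $|\nabla v|$ behaves like $|x-a|\log(1/|x-a|)$ (see [2], [3]). Consequently, as observed by Monneau and Weiss [13], the second variation

$$\int_\Omega|\nabla\phi|^2dx-\int_{\{v=0\}}\frac{\phi^2}{|\nabla v|}\,ds$$

equals $-\infty$ for every smooth $\phi$ with $\phi(a)\neq0$. There is thus no Fredholm Hessian to which Simon's method could be applied.

We say that an equilibrium is *of cross type* if all its singular points are crosses. This includes the equilibria without singular points. We prove that a one-sided Łojasiewicz inequality holds at every equilibrium of cross type, and that (1.4) converges whenever one of its limit points is of cross type. We also show that, in a Steiner symmetric domain and for suitable harmonic $\zeta$, there are no other equilibria, so that convergence holds from every starting point. To our knowledge, these are the first convergence results for (1.4) which allow singular free boundaries.

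The idea is to compare a given vorticity with a member of an analytic family of patches in which all the crosses persist. Up to the residual in the equation, the difference between the two is governed by the amount $e$ by which the crosses have been opened. Opening them improves the functional by at least a multiple of $e^2/\log(1/e)$, whether the lobes merge or separate. Analyticity makes all the other terms of order $e^2$ cancel, up to a higher power of $e$. The logarithmic term therefore dominates, and it has the sign that a descent method needs.

The equation $-\Delta v=1_{\{v>0\}}$ also admits singular points which are not crosses [3]. In a general domain, we leave open the case in which every limit point has such a singularity. Nor do we treat weights $\zeta$ which vanish on $\partial\Omega$.

In Section 2 we state the main results and deduce convergence from the inequality. Section 3 describes the neighborhood of a cross. The analytic family is constructed in Section 4, and the inequality is proved in Section 5. Section 6 contains the application to symmetric domains.

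**2. The Algorithm and Its Convergence.** We write $|\cdot|_1$ and $|\cdot|_\infty$ for the norms of $L^1(\Omega)$ and $L^\infty(\Omega)$. The letters $c$, $C$ denote positive constants, and $f_1\asymp f_2$ means $cf_1\le f_2\le Cf_1$. For given $(p,W)$, put $\chi=1_{\{v>0\}}$ and

$$(2.1)\qquad g=g(p,W)=\int_\Omega|v|\,|p-\chi|\,dx=\int_\Omega(v_+-pv)\,dx.$$

This residual vanishes exactly when $p\in H(v)$. By the second expression, it is continuous under weak convergence of $p$ and convergence of $W$.

ALGORITHM 1 ($\{\lambda_k\}$ is a bounded sequence of nonnegative numbers).

(a) Take $p_0\in\mathcal C$, satisfying the constraint in cases (B) and (C).

(b) Once $p_k$ is known, take $W_k$ and $p_{k+1}$ satisfying (1.4) and the normalization.

With $\lambda_k=\lambda>0$, case (A) is the scheme (3.3) of [8] for the potential $(s-W\zeta)_+$, and case (B) with $\zeta=1$ is the scheme (5.3) for the potential $s_+$. The scheme (6.5) of [8] is case (C) with $\nu_{k+1}=1/W_k$ and $\lambda_k=\lambda W_k$. The latter sequence is bounded, by the first step of the proof below. Limit points are always taken in the weak topology of $L^2(\Omega)\times\mathbf R$.

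THEOREM 2.2. *Assume* (1.1), *and let $\{(p_k,W_k)\}$ be generated by Algorithm 1. Then it has limit points, and they are equilibria. If one of them, $(p_*,W_*)$, is of cross type, then $W_k\to W_*$ and, for some $\alpha>0$,*

$$\sum_{k\ge0}|p_{k+1}-p_k|_1<\infty,\qquad |p_k-p_*|_1=O(k^{-\alpha}).$$

*In particular, $Sp_k\to Sp_*$ in $C^1(\overline\Omega)$.*

The proof uses the next two results, which are established later. Given an equilibrium $(p_*,W_*)$, set

$$(2.3)\qquad L(p,W)=\tfrac12E(p)-W\big(P(p)-P(p_*)\big),\qquad L_*=L(p_*,W_*).$$

THEOREM 2.4. *Assume* (1.1), *and let $(p_*,W_*)$ be an equilibrium of cross type. There exist $\delta,C>0$ such that*

$$(2.5)\qquad L_*-L(p,W)\le C\Big(g(p,W)^{1/2}+|P(p)-P(p_*)|\Big)^{1+\delta}$$

*whenever $p\in\mathcal C$ and $|p-p_*|_1+|W-W_*|$ is small enough. For $W=W_*$, the term $|P(p)-P(p_*)|$ can be omitted.*

LEMMA 2.6. *Under the same assumptions, if $\varepsilon>0$ is small and $g(p,W)\le\varepsilon^2$, then*

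$$(2.7)\qquad \operatorname{meas}\{|v|\le\varepsilon\}+|p-\chi|_1\le C\varepsilon\log^2(1/\varepsilon).$$

*Proof of Theorem* 2.2. Let $v_k,\chi_k,g_k$ correspond to $(p_k,W_k)$, and put $y_k=p_{k+1}-p_k$. If $\lambda_k>0$, then $p_{k+1}$ is the truncation of $p_k+v_k/\lambda_k$ to $[0,1]$. Set $\vartheta_k(z)=\min(1,z/\lambda_k)$, with $\vartheta_k\equiv1$ if $\lambda_k=0$. Then

$$(2.8)\qquad |y_k|\le\vartheta_k(|v_k|),\qquad v_ky_k\ge\vartheta_k(|v_k|)\,|v_k|\,|p_k-\chi_k|\quad\text{a.e.}$$

In cases (B) and (C), $v_k$ cannot have a strict constant sign. Otherwise $y_k$ would be nonzero and of one sign, which would change both $P$ and $E$. Hence $0<W_k\le\max S1/\min\zeta$.

Let $J$ be $WP-E/2$ in case (A), $-E/2$ in case (B), and $P$ in case (C). Put $d_k=\int v_ky_k+\frac12E(y_k)$. Expanding $E(p_k+y_k)$, we see that $J(p_k)-J(p_{k+1})$ equals $d_k$ in cases (A) and (B), and $d_k/W_k$ in case (C). By (2.8) and the Cauchy–Schwarz inequality,

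$$(2.9)\qquad J(p_k)-J(p_{k+1})\ge cd_k,\qquad d_k\ge c\int_\Omega v_k^2|p_k-\chi_k|\,dx\ge cg_k^2.$$

Thus $g_k\to0$, and every limit point satisfies $p\in H(v)$ and the normalization. In cases (B) and (C), $W=0$ would force $p=1$, which is excluded. This proves the first assertion.

Now let $(p_*,W_*)$ be a limit point of cross type. Its free boundary is a null set (see Section 3), so $p_*$ is a characteristic function. The corresponding subsequence therefore converges strongly in $L^1$. In cases (B) and (C) the free boundary is nonempty, and $g(p_*,W)=0$ only for $W=W_*$. Since $g_k\to0$, $W_k$ is close to $W_*$ whenever $k$ is large and $p_k$ is close to $p_*$.

Consider such a $k$, and put $J_k=J(p_k)-J(p_*)\ge0$. We claim that

$$(2.10)\qquad J_k\le Cg_k^{(1+\delta)/2}.$$

In cases (A) and (B), this is Theorem 2.4. In case (C), (2.5) reads $W_kJ_k\le C(g_k^{1/2}+J_k)^{1+\delta}$, which gives (2.10) because $J_k$ is small.

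If $J_k=0$, then $d_k=0$ and $y_k=0$. Otherwise $g_k>0$. By Lemma 2.6, the number $z=cg_k^{1/2}/\log^2(1/g_k)$ then satisfies

$$z\operatorname{meas}\{|v_k|\le z\}\le g_k/2.$$

At least half of the integral defining $g_k$ thus comes from $\{|v_k|>z\}$, and (2.8) gives $d_k\ge\vartheta_k(z)g_k/2$. It follows that

$$|y_k|_1\le\vartheta_k(z)\operatorname{meas}\{|v_k|\le z\}+\frac1z\int_\Omega v_ky_k\,dx\le\frac{2d_k}z.$$

By (2.10), $z\ge cJ_k^\theta$ for a fixed $\theta\in(0,1)$. Hence

$$(2.11)\qquad |y_k|_1\le CJ_k^{-\theta}(J_k-J_{k+1})\le C\big(J_k^{1-\theta}-J_{k+1}^{1-\theta}\big).$$

We finish in the usual way [1]. Start from a large index at which $|p_k-p_*|_1$ and $J_k$ are very small. By induction and (2.11), all later iterates stay in the neighborhood where (2.11) holds. So $\sum|y_k|_1<\infty$ and $|p_k-p_*|_1\le CJ_k^{1-\theta}$. Finally, (2.9) and (2.10) give $J_k-J_{k+1}\ge cJ_k^4$, whence $J_k=O(k^{-1/3})$. □

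**3. The Free Boundary Near a Cross.** We identify $\mathbf R^2$ with $\mathbf C$ and write $v'=v_{x_1}-iv_{x_2}$. The Green function is

$$G(x,y)=-\frac1{2\pi}\log|x-y|+G_0(x,y),$$

with $G_0$ analytic in $\Omega\times\Omega$. Thus $v'(x)$ differs from $\frac1{2\pi}\int p(y)(y-x)^{-1}dy$ by a smooth function. Extend $p$ by zero and, for $a\in\Omega$, put

$$A(R)=\frac1{2\pi}\int_{|y|>R}\frac{p(a+y)}{y^2}\,dy.$$

Expanding the kernel for $|y|>2R$ we obtain, for small $R$ and $|z|\le R$,

$$(3.1)\qquad\begin{aligned}v'(a+z)&=v'(a)+A(R)z+O(R),\\ v(a+z)&=v(a)+\operatorname{Re}\big(v'(a)z+\tfrac12A(R)z^2\big)+O(R^2).\end{aligned}$$

This is uniform for $p\in\mathcal C$, bounded $W$, and $a$ in a compact subset of $\Omega$. In particular, $\nabla v$ has locally the modulus of continuity $CR\log(1/R)$. Also, a singular point is a cross if and only if $A$ is unbounded.

The next lemma is an argument of Andersson, Shahgholian and Weiss [2], adapted to approximate equilibria.

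LEMMA 3.2. *There is a constant $A_0$ with the following property. Let $0<R_1\le R_2$, with $R_2$ small, and assume that*

$$|v(a)|\le R_1^2,\qquad|\nabla v(a)|\le R_1,\qquad g\le R_1^4,\qquad|A(R_2)|\ge A_0.$$

*Then, for $R=2^{-m}R_2\ge R_1$, $m\ge0$,*

$$(3.3)\qquad A(R/2)=A(R)+\frac{\log2}\pi\frac{A(R)}{|A(R)|}+O\big(|A(R)|^{-1/2}\big).$$

*Moreover, $|\nabla v(x)|\ge|x-a|$ for $R_1\le|x-a|\le R_2$.*

*Proof.* Suppose that $A=A(R)$ satisfies $|A|\ge A_0$. In the annulus $R/2<|z|<R$ we have $v(a+z)=\frac12\operatorname{Re}(Az^2)+O(R^2)$. Outside a subset of area $O(R^2|A|^{-1/2})$, $v$ therefore has the sign of $\operatorname{Re}(Az^2)$, and $|v|\ge|A|^{1/2}R^2$. Since $g\le R^4$, the $L^1$ distance in the annulus between $p$ and the characteristic function of $\{\operatorname{Re}(Az^2)>0\}$ is $O(R^2|A|^{-1/2})$.

Now (3.3) follows from $\int_{\{\cos2\theta>0\}}e^{-2i\theta}d\theta=2$. For large $A_0$ it gives $|A(R/2)|\ge|A(R)|$, so the argument can be repeated. The last assertion follows from (3.1). □

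From now on, and until the end of Section 5, $(p_*,W_*)$ is an equilibrium of cross type. Put $D_*=\{v_*>0\}$ and $\Gamma_*=\{v_*=0\}$. Both sets are relatively compact in $\Omega$. If $\Gamma_*$ is empty, then $p_*=0$ and $g\asymp|p|_1$, so that Theorem 2.4 and Lemma 2.6 are immediate. We exclude this case.

At a cross, Lemma 3.2 applies with $R_1$ arbitrarily small. Hence $|A(R)|\sim\pi^{-1}\log(1/R)$. The argument of $A$ changes by $O(m^{-3/2})$ at the $m$th step, so it converges. In suitably rotated coordinates centered at the cross, we have

$$(3.4)\qquad A(R)\sim-\frac i\pi\log\frac1R,\qquad\nabla v_*(x)=\frac1\pi\log\frac1{|x|}\,\big(\nabla(x_1x_2)+o(|x|)\big).$$

Thus the singular points are isolated, and there are finitely many of them, $a_1,\dots,a_n$, with $n\ge0$. The set $\Gamma_*=\partial D_*$ is a finite union of $C^1$ curves. From each cross issue four arcs, tangent to the directions $i^l$, $l=0,1,2,3$.

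Fix a small $r_0>0$ and set

$$r(x)=\min(r_0,|x-a_1|,\dots,|x-a_n|),\qquad t=\log(1/r).$$

By (3.4) and compactness,

$$(3.5)\qquad |v_*|\asymp rt\operatorname{dist}(\cdot,\Gamma_*)\ \text{ in }\Omega,\qquad|\nabla v_*|\asymp rt\ \text{ near }\Gamma_*.$$

More precisely, in each disc $B(x,cr(x))$ near $\Gamma_*$, the derivative of $v_*$ in some fixed direction is $\asymp rt$. We call that direction *transversal*.

*Proof of Lemma* 2.6. Choose a small $R_2$ such that $|A(R_2)|>A_0$ at each cross. By continuity, the inequalities $|A(R_2)|>A_0$ and $|\nabla v(a)|\le R_2$ hold for all $(p,W)$ close to $(p_*,W_*)$ and all $a$ in small closed discs $B_j$ about the $a_j$. Let $Z=\{|v|\le\varepsilon\}$. Outside these discs, $|\nabla v|\ge c$ on $Z$, and this part of $Z$ has measure $O(\varepsilon)$.

Let $a$ minimize $|\nabla v|$ on $Z\cap B_j$, and apply Lemma 3.2 with $R_1=\max(\sqrt\varepsilon,|\nabla v(a)|)$. Together with the choice of $a$, it gives

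$$|\nabla v(x)|\ge|x-a|\quad\text{for }x\in Z\cap B_j,\ |x-a|\ge\sqrt\varepsilon.$$

For $R\ge\sqrt\varepsilon$, cover the part of $Z\cap B_j$ where $R\le|x-a|\le2R$ by $C\log^2(1/\varepsilon)$ discs centered in it, of radius $cR/\log(1/\varepsilon)$. In each disc some directional derivative of $v$ exceeds $R/2$, so $Z$ has measure at most $C\varepsilon/\log(1/\varepsilon)$ there. Summing over the discs and over dyadic $R$ gives the bound for $\operatorname{meas}Z$. Finally, $|p-\chi|_1\le\operatorname{meas}Z+g/\varepsilon$. □

We shall also use the following estimate for potentials.

LEMMA 3.6. *Let $0<\gamma\le1/2$. Let $\mu$ be a measure supported in a fixed compact subset of $\Omega$, without mass at the crosses, such that*

$$(3.7)\qquad|\mu|\big(\{R/2<r\le R\}\cap B(x,\varrho)\big)\le\frac{R^\gamma}{\log(1/R)}\min(1,\varrho/R)$$

*for all $x$, $\varrho$ and $R\le r_0$. Then $S\mu$ belongs to a fixed compact subset of $C(\overline\Omega)$, and $|S\mu-S\mu(a_j)|\le Cr^\gamma/t$ near $a_j$.*

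*Proof.* Every disc of radius $\varrho$ has mass at most $C\varrho^\gamma$, which gives boundedness and equicontinuity. The dyadic annulus of radius $R$ about $a_j$ contributes to $|S\mu(x)-S\mu(a_j)|$ at most

$$\frac{CR^\gamma}{\log(1/R)}\log\Big(1+\frac{r(x)}R\Big).$$

When $R\asymp r(x)$, this uses the factor $\varrho/R$ in (3.7) to integrate the logarithm. The sum of these terms is $O(r^\gamma/t)$, and the rest of $\mu$ contributes $O(r)$. □

**4. Deformations Which Preserve the Crosses.** Let $\sigma$ be the measure $ds/|\nabla v_*|$ on $\Gamma_*$. For $0<\gamma\le1/2$, let $Z_\gamma$ be the space of continuous functions on $\Gamma_*$ which are $o(r^\gamma)$ at the crosses, with the norm $\sup r^{-\gamma}|\phi|$. We first consider the linearized equation with a polynomial forcing term:

$$(4.1)\qquad\phi=S(\phi\sigma)+q\quad\text{on }\Gamma_*.$$

LEMMA 4.2. *There exist an integer $d$ and a space $\mathcal P$ of polynomials, of dimension $d+n$, such that the solutions $(\phi,q)\in Z_\gamma\times\mathcal P$ of* (4.1) *form a space $\mathcal N$ of dimension $d$ which does not depend on $\gamma$.*

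*Proof.* Choose polynomials $\pi_j$ with $\pi_j(a_m)=\delta_{jm}$, and set

$$\mathcal K\phi=S(\phi\sigma)-\sum_jS(\phi\sigma)(a_j)\,\pi_j.$$

By (3.5) and Lemma 3.6, $\mathcal K$ is compact in $Z_\gamma$. The polynomials vanishing at the crosses are dense in $Z_\gamma$. Hence there is a finite-dimensional space $\mathcal P_0$ of such polynomials for which the map

$$Z_\gamma\times\mathcal P_0\to Z_\gamma,\qquad(\phi,q)\mapsto\phi-\mathcal K\phi-q,$$

is onto when $\gamma=1/2$. For smaller $\gamma$ its range is closed and contains $Z_{1/2}$, so it is again onto. Its kernel has dimension $d=\dim\mathcal P_0$. The kernels are nested, and therefore equal. It suffices to take $\mathcal P=\mathcal P_0\oplus\operatorname{span}\{\pi_j\}$. □

An element of $\mathcal N$ is determined by $q$ and the polynomial moments of $\phi\sigma$. We can thus fix a linear map $\ell(\mu,q)\in\mathbf R^d$, involving only $q$ and finitely many moments of the measure $\mu$, such that $(\phi,q)\mapsto\ell(\phi\sigma,q)$ is an isomorphism of $\mathcal N$ onto $\mathbf R^d$.

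PROPOSITION 4.3. *For small $\xi=(\xi',W-W_*)\in\mathbf R^d\times\mathbf R$, there exist $q_\xi\in\mathcal P$ and Lipschitz maps $\Phi_\xi$, equal to the identity outside a fixed compact subset of $\Omega$, with the following properties. They depend analytically on $\xi$, with $q_0=0$ and $\Phi_0=\mathrm{Id}$. If*

$$p_\xi=1_{\Phi_\xi(D_*)},\qquad v_\xi=Sp_\xi-W\zeta+q_\xi,$$

*then $E(p_\xi)$ and $P(p_\xi)$ are analytic, $\ell(p_\xi-p_*,q_\xi)=\xi'$, and*

$$(4.4)\qquad|\nabla_\xi(v_\xi\circ\Phi_\xi)|\le C|v_*|,\qquad|(\nabla v_\xi)\circ\Phi_\xi-\nabla v_*|\le C|\xi|\,rt\quad\text{in }\Omega.$$

*Proof. Step 1. A holomorphic equation.* Let $\mathcal X$ and $\mathcal Y$ be the spaces of locally Lipschitz functions on $\Gamma_*\setminus\{a_1,\dots,a_n\}$ defined by the norms

$$\|\psi\|_{\mathcal X}=\sup t^{1/2}\big(|\psi|+r|\partial_s\psi|\big),\qquad\|f\|_{\mathcal Y}=\sup r^{-2}t^{-1/2}\big(|f|+r|\partial_sf|\big).$$

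Here $s$ is arc length. On the same set, fix a locally Lipschitz field $N$ with $N\cdot\nabla v_*>0$. We take $N=(-1)^lx^\perp$ on the $l$th arc near a cross, in the coordinates of (3.4).

Extend $\psi N$ along transversal directions, and glue the extensions by a partition of unity at the scale $r$. This gives a field $h_\psi$, linear in $\psi$ and compactly supported in $\Omega$, with

$$r^{-1}|h_\psi|+|Dh_\psi|\le Ct^{-1/2}\|\psi\|_{\mathcal X}.$$

Let $\kappa_j$ be cutoff functions with disjoint supports in $\Omega$, equal to $1$ near $a_j$. For small $\psi\in\mathcal X$, $b_j\in\mathbf R^2$ and $\omega_j\in\mathbf R$, set

$$\Phi=\mathrm{Id}+h,\qquad h=h_\psi+\sum_j\kappa_j\big(b_j+\omega_j(x-a_j)^\perp\big).$$

For $q\in\mathcal P$, define

$$V(x)=\int_{D_*}G(\Phi x,\Phi y)\det D\Phi(y)\,dy+(q-W\zeta)(\Phi x),$$

$$U(x)=\int_{D_*}(\nabla_xG)(\Phi x,\Phi y)\det D\Phi(y)\,dy+\nabla(q-W\zeta)(\Phi x).$$

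These are the values at $\Phi x$ of $S1_{\Phi(D_*)}-W\zeta+q$ and of its gradient. In particular, $\nabla V=D\Phi^TU$.

Write $\log|x|=\frac12\log(x\cdot x)$. Since

$$(\Phi x-\Phi y)\cdot(\Phi x-\Phi y)=|x-y|^2\big(1+O(\operatorname{Lip}h)\big),$$

the formulas make sense for complex values of the parameters, $\Phi$ then taking values in $\mathbf C^2$. For each $x$ they are holomorphic in the parameters, and they are uniformly bounded. The same holds for $E$, $P$ and the moments of $1_{\Phi(D_*)}$.

Place the origin at $a_j$ and write $Bx=x+\omega_jx^\perp$. We claim that

$$(4.5)\qquad U(x)-U(0)=B\nabla v_*(x)+O(rt^{1/2}),$$

uniformly for complex parameters. The kernel $\mathsf k(x)=-x/(2\pi\,x\cdot x)$ satisfies $\mathsf k(Bx)\det B=B\mathsf k(x)$. Up to $O(r)$, the error in (4.5) is the integral over $D_*$ of $\mathsf k_1(x,y)-\mathsf k_1(0,y)$, where

$$\mathsf k_1(x,y)=\mathsf k(\Phi x-\Phi y)\det D\Phi(y)-B\mathsf k(x-y).$$

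The region $|y|\le2|x|$ contributes $O(r)$, since $|\mathsf k_1|\le C/|x-y|$. So does the region outside a fixed neighborhood of $0$. For the remaining $y$, we have $D\Phi=B+O(t(y)^{-1/2})$ in $B(0,|y|)$, whence $|\nabla_x\mathsf k_1|\le Ct(y)^{-1/2}|y|^{-2}$. Integration proves (4.5).

Now put

$$\widetilde V=V-\sum_j\kappa_j\big(V(a_j)+U(a_j)\cdot(\Phi-\Phi(a_j))\big).$$

Near $a_j$, (4.5) gives $\nabla\widetilde V=(1+\omega_j^2)\nabla v_*+O(rt^{1/2})$. Since $v_*=0$ on $\Gamma_*$, the restriction of $\widetilde V$ to $\Gamma_*$ is bounded in $\mathcal Y$. By Cauchy's formula, a bounded and pointwise holomorphic map into $\mathcal Y$ is holomorphic. Hence

$$\mathcal F(\psi,b,\omega,q,W)=\big(\widetilde V|_{\Gamma_*},\ (V(a_j),U(a_j))_{j\le n}\big)\in\mathcal Y\times\mathbf R^{3n}$$

is analytic. It vanishes at $(0,0,0,0,W_*)$.

*Step 2. The index.* Let $\mathcal T:\mathcal X\to\mathcal Y$ be the derivative at this point of the first component of $\mathcal F$ with respect to $\psi$. We prove that $\mathcal T$ is Fredholm of index $-n$.

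Take a real $\psi$ with $\|\psi\|_{\mathcal X}=1$. Let $h=h_\psi$, and let $\dot U$ be the corresponding variation of $U$. In the complex notation of Section 3, $\dot U(x)$ is a Lipschitz function plus

$$\frac1{2\pi}\int_{D_*}\Big(\frac{\operatorname{div}h(y)}{y-x}-\frac{h(y)-h(x)}{(y-x)^2}\Big)dy.$$

The functions $\dot U$ are thus bounded and equicontinuous near $\Gamma_*$. Near a cross $0$, we expand this kernel for $|y|>2|x|$ and use the divergence theorem. With $\nu$ the outer normal to $D_*$, this gives

$$(4.6)\qquad\dot U(x)-\dot U(0)=A(r)h(x)+\frac x{2\pi}\int_{\Gamma_*\setminus B(0,r)}\frac{h\cdot\nu}{y^2}\,ds+O(r).$$

Regard the restriction $\psi_l$ of $\psi$ to the $l$th arc as a function of $t\ge t_0=\log(1/r_0)$, and put

$$\Psi(t)=\frac14\sum_{l=0}^3(-1)^l\int_{t_0}^t\psi_l(\tau)\,d\tau.$$

On that arc, $y^2\sim(-1)^l|y|^2$ and $N\cdot\nu\sim-|y|$. The integral in (4.6) is therefore $-4\Psi+o(t^{1/2})$. We also have, with $s$ measured from the cross,

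$$\partial_s(\mathcal T\psi)=\nabla v_*\cdot\partial_sh+\big(\dot U-\dot U(0)\big)\cdot\partial_sx.$$

Using (3.4) and (4.6), we find on the $l$th arc

$$(4.7)\qquad\partial_s(\mathcal T\psi)=\frac r\pi\big(2t\psi+rt\,\partial_s\psi-2(-1)^l\Psi\big)+o(rt^{1/2}),$$

uniformly in $\psi$ as $r\to0$.

We compare $\mathcal T$ with the operator

$$\mathcal M\psi=\frac{r^2}\pi\big(t\psi-(-1)^l\Psi\big),$$

in which $\Psi=0$ where $r=r_0$. This operator also satisfies (4.7). At each cross, the equation $\mathcal M\psi=f$ implies

$$t\,\frac{d\Psi}{dt}-\Psi=\bar f,\qquad\text{where }\ \bar f=\frac\pi{4r^2}\sum_l(-1)^lf_l=O(t^{1/2}).$$

The only solution of order $t^{1/2}$ is $\Psi(t)=-t\int_t^\infty\bar f(\tau)\tau^{-2}d\tau$. The requirement $\Psi(t_0)=0$ is one nontrivial continuous condition on $f$. When it holds at every cross, $\psi=(\pi r^{-2}f+(-1)^l\Psi)/t$ belongs to $\mathcal X$ and solves the equation. Thus $\mathcal M$ is injective, with closed range of codimension $n$.

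Let $\mathcal T_\theta=\theta\mathcal T+(1-\theta)\mathcal M$, $0\le\theta\le1$. By (4.7), and by integration from the crosses, the $\mathcal Y$-norm of $(\mathcal T_\theta-\mathcal M)\psi$ over $\{r\le r_1\}$ is arbitrarily small when $r_1$ is small. On $\{r\ge r_1\}$, $\partial_s(\mathcal T_\theta\psi)$ is $\partial_s\psi$ times a positive continuous function, plus terms which depend compactly on $\psi$. The bound $\|\psi\|_{\mathcal X}\le C\|\mathcal M\psi\|_{\mathcal Y}$ therefore yields

$$\|\psi\|_{\mathcal X}\le C\|\mathcal T_\theta\psi\|_{\mathcal Y}+\text{a compact seminorm of }\psi.$$

So each $\mathcal T_\theta$ has closed range and finite-dimensional kernel. The index is constant along a continuous path of such operators [12, Chapter IV], and the claim follows.

*Step 3. Conclusion.* The derivative of $\mathcal F$ with respect to $(\psi,b,\omega,q)$ has index

$$-n+3n+(d+n)-3n=d.$$

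For an element of its kernel, the variation of $V$ vanishes on $\Gamma_*$, that is,

$$h\cdot\nabla v_*+S(h\cdot\nu\,ds)+q=0\quad\text{on }\Gamma_*.$$

The function $\phi=-h\cdot\nabla v_*$ is $O(rt)$ and satisfies $\phi\sigma=h\cdot\nu\,ds$. Hence $(\phi,q)\in\mathcal N$.

This map from the kernel to $\mathcal N$ is injective. Indeed, if $h\cdot\nu=0$, then approaching $a_j$ along the four arcs gives first $b_j=0$ and then $\omega_j=0$, after which $\psi=0$. The kernel thus has dimension at most $d$, which is the index. Therefore the derivative is onto, and its kernel is isomorphic to $\mathcal N$.

By the analytic implicit function theorem, the system $\mathcal F=0$, $\ell(1_{\Phi(D_*)}-p_*,q)=\xi'$ has a solution which is holomorphic in $\xi$ and real for real $\xi$. For this solution, $V=0$ on $\Gamma_*$ and $U(a_j)=0$. By (4.5), $|U|+|\nabla V|\le Crt$. Cauchy's estimates give the same bound for the derivatives of $U$ and $\nabla V$ with respect to $\xi$. This proves the second inequality in (4.4). The first follows by integrating from the nearest point of $\Gamma_*$ and using (3.5). □

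By (4.4), $v_\xi\circ\Phi_\xi=(1+O(|\xi|))v_*$. Hence $p_\xi=1_{\{v_\xi>0\}}$. Moreover, (3.5) and the existence of transversal directions hold uniformly for $v_\xi$, with the curve $\Gamma_\xi=\Phi_\xi(\Gamma_*)$ and the crosses $a_j^\xi=\Phi_\xi(a_j)$.

**5. The Gradient Inequality.** Let $(p,W)$ be close to $(p_*,W_*)$, and let $\varepsilon>0$ be small, with $g(p,W)\le\varepsilon^2$. We compare $p$ with $p_\xi$, where $\xi=(\ell(p-p_*,0),W-W_*)$. Put

$$q=q_\xi,\qquad\rho=p-p_\xi,\qquad\rho_0=\chi-p_\xi,\qquad w=v-v_\xi=S\rho-q,$$

$$e=\max_j|w(a_j^\xi)|,\qquad\beta=e+\varepsilon^{2/3},\qquad\varepsilon_1=\varepsilon\log^2(1/\varepsilon),$$

with $e=0$ if $n=0$. In this section, $r$ and $t$ refer to the points $a_j^\xi$.

By construction, $\ell(\rho,-q)=0$. Where $\rho_0\neq0$, one has $|v|+|v_\xi|=|w|$. Lemma 2.6 gives

$$(5.1)\qquad|\rho-\rho_0|_1\le C\varepsilon_1,\qquad|S(\rho-\rho_0)|_\infty\le C\varepsilon_1\log(1/\varepsilon)\le C\beta.$$

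We fix $\gamma\in(0,1/10]$, to be chosen at the end. The constants, and the required smallness of $|p-p_*|_1+|W-W_*|+\varepsilon$, may depend on $\gamma$. The family $\{p_\xi\}$ does not.

LEMMA 5.2. *One has*

$$|w|\le C\beta\big(1+r/\sqrt\beta\big)^\gamma,\qquad|w|_\infty+|q|+|\rho|_1+|\rho_0|_1\le C\beta^{1-\gamma/2}.$$

*Proof.* Let $\Lambda=|q|+\sup|w|(r+\sqrt\beta)^{-\gamma}$. In $\{r\ge\sqrt\beta\}$, the function $\rho_0$ is supported where $|v_\xi|\le C\Lambda r^\gamma$. By (3.5), this set lies within distance $C\Lambda r^{\gamma-1}/t$ of $\Gamma_\xi$. Hence the restriction of $\rho_0/(C\Lambda)$ to $\{r\ge\sqrt\beta\}$ satisfies (3.7). The rest of $\rho_0$ has mass $O(\beta)$. So $|\rho_0|_1\le C(\Lambda+\beta)$, and it suffices to prove that $\Lambda\le C\beta^{1-\gamma/2}$.

Suppose instead that $\beta^{1-\gamma/2}/\Lambda\to0$ along a sequence with $(p,W,\varepsilon)\to(p_*,W_*,0)$. The potential of the part of $\rho_0$ in $\{r<\sqrt\beta\}$ is $O(\beta\log(1/\beta))=o(\Lambda)$. Near $a_j^\xi$, it differs from its value at that point by at most $C\beta\log(2+r/\sqrt\beta)$. Using Lemma 3.6, (5.1) and $|w(a_j^\xi)|\le\beta$, we obtain near the crosses

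$$(5.3)\qquad|w|\le\Lambda\big(C/t+o(1)\big)(r+\sqrt\beta)^\gamma.$$

Lemma 3.6 also shows that, along a subsequence, $w/\Lambda\to\phi$ uniformly and $-q/\Lambda\to q_\infty$. By (5.3), the quotient $|w|(r+\sqrt\beta)^{-\gamma}$ is less than $\Lambda/4$ in a fixed neighborhood of the crosses. Hence $(\phi,q_\infty)\neq0$. Since $w$ and $q$ tend to zero, it follows that $\Lambda\to0$. Also, $\phi=O(r^\gamma/t)$.

Away from the crosses, $v_\xi\to v_*$ in $C^1$ and $\nabla v_*\neq0$ on $\Gamma_*$. Integrating along transversal lines, we find that $\rho_0/\Lambda\to\phi\sigma$ there, in the sense of measures. By (3.7), no mass concentrates at the crosses. Passing to the limit gives

$$\phi=S(\phi\sigma)+q_\infty\ \text{ in }\Omega,\qquad\ell(\phi\sigma,q_\infty)=0.$$

By Lemma 4.2 and the choice of $\ell$, $q_\infty=0$ and $\phi=0$ on $\Gamma_*$. Then $\phi=0$ in $\Omega$, a contradiction. □

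The next lemma provides the favorable sign.

LEMMA 5.4. *If $e\ge\varepsilon^{2/3}$, then*

$$\int_\Omega\rho_0(v+v_\xi)\,dx\ge\frac{c\,e^2}{\log(1/e)}.$$

*Proof.* Put $T=\log(1/e)$, $r_e=(e/T)^{1/2}$ and $K=1+r/r_e$. We have $\beta\le2e$ and $|\Delta w|\le C$. Lemma 5.2, and the gradient estimate in discs of radius $\sqrt e$, give the first two of the following inequalities near $\Gamma_\xi$:

$$(5.5)\qquad|w|\le CeK^\gamma,\qquad|\nabla w|\le C\sqrt e\,K^\gamma,\qquad T\le CK^\gamma t.$$

For the third, distinguish between $r\le e^{1/4}$ and $r>e^{1/4}$.

Let $\kappa$ be a radial cutoff function equal to $1$ in the unit disc, and let $K_0$ be large. We split the integral by means of the functions $\kappa((x-a_j^\xi)/(K_0r_e))$.

*The outer part.* We use a partition of unity subordinate to discs which have a transversal direction. For each dyadic value $R\ge K_0r_e$ of $r$, a bounded number of discs is needed, and the cutoff functions have gradients $O(1/R)$.

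By (5.5), $Rt\ge c\sqrt{eT}\,K^{1-\gamma}$ in such a disc. So both $v_\xi$ and $v$ increase along transversal lines, with slopes $\asymp Rt$. On each line, $\rho_0$ is $\pm1$ between the zeros of these two functions and vanishes elsewhere. The length of this interval is at most

$$l_R=CeK^\gamma/(Rt).$$

The integral over the interval would vanish if the two slopes were equal to one constant and the cutoff function were constant. In view of the modulus of continuity of $\nabla v_\xi$, the relative deviation from this situation is at most

$$C\,\frac{\sup|\nabla w|+l_RT}{Rt}+C\,\frac{l_R}R\le CK^{2\gamma-1}.$$

The disc therefore contributes, in absolute value, at most

$$CR\cdot Rt\,l_R^2\,K^{2\gamma-1}\le C\,\frac{e^2}T\,K^{5\gamma-1}.$$

Summing over $R$, we see that the outer part is bounded by $CK_0^{-1/2}e^2/T$.

*The inner parts.* Consider any sequence with $(p,W,\varepsilon)\to(p_*,W_*,0)$, and set $x=a_j^\xi+r_ez$. In the variable $z$, the Laplacian of $v_\xi/e$ is $O(1/T)$. By (3.5), a subsequence converges locally uniformly to a harmonic function $Q_j$ with $Q_j(0)=0$ and $|\nabla Q_j|\asymp|z|$. Up to a rotation, $Q_j=A_jz_1z_2$ with $c\le A_j\le C$.

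By (5.5), we may also assume that $w/e$ converges locally uniformly to a constant $e_j$. Moreover, $\max_j|e_j|=1$. The $j$th inner part, multiplied by $T/e^2$, thus converges to

$$(5.6)\qquad\int_{\mathbf R^2}\big(1_{\{Q_j+e_j>0\}}-1_{\{Q_j>0\}}\big)(2Q_j+e_j)\,\kappa(z/K_0)\,dz.$$

Take $z_1$ and $y=Q_j(z)$ as variables. The image of the measure $\kappa(z/K_0)\,dz$ under $Q_j$ has the density

$$\frac2{A_j}\Big(\log\frac{A_jK_0^2}{|y|}+\text{const}\Big)+o(1)\quad\text{as }K_0\to\infty,$$

uniformly for $0<|y|\le1$. Terms independent of $y$ contribute nothing to (5.6). Hence, as $K_0\to\infty$, (5.6) tends to

$$\frac2{A_j}\int_0^{|e_j|}\big(|e_j|-2y\big)\log\frac1y\,dy=\frac{e_j^2}{A_j},$$

uniformly in $A_j$ and $e_j$. The sum of these limits is at least $1/C$. It remains to fix $K_0$ large enough. □

We now estimate the gradient of the analytic function $F(\xi)=L(p_\xi,W)-L_*$. Choose a scalar product in $\mathcal P$, and define $m\in\mathcal P$ by $m\cdot\pi=\int\rho\pi\,dx$ for all $\pi\in\mathcal P$. A dot denotes differentiation of the family $\{p_\xi\}$ in a unit direction of $\xi$.

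LEMMA 5.7. *One has*

$$\big|\dot F-m\cdot\dot q+\dot W\big(P(p)-P(p_*)\big)\big|\le C(\varepsilon_1+\beta^{2-\gamma}).$$

*Proof.* The field $X=\dot\Phi_\xi\circ\Phi_\xi^{-1}$ is uniformly Lipschitz and compactly supported. The measure $\dot p_\xi$ is carried by $\Gamma_\xi$, and $\langle\dot p_\xi,f\rangle=\int p_\xi\operatorname{div}(fX)$. Since $Sp_\xi-W\zeta=-q$ on $\Gamma_\xi$,

$$(5.8)\qquad\dot F=-\langle\dot p_\xi,q\rangle-\dot W\big(P(p_\xi)-P(p_*)\big).$$

We also have $\dot v_\xi=S\dot p_\xi-\dot W\zeta+\dot q$. By the symmetry of $S$, the quantity to be estimated is the absolute value of

$$\mathcal R=\int_\Omega\rho\,\dot v_\xi\,dx-\langle\dot p_\xi,w\rangle.$$

By (4.4), $\dot v_\xi=-X\cdot\nabla v_\xi+O(|v_\xi|)$. Furthermore, $\int\chi\operatorname{div}(vX)=\int\operatorname{div}(v_+X)=0$, so

$$\langle\dot p_\xi,w\rangle=\langle\dot p_\xi,v\rangle=-\int_\Omega\rho_0\operatorname{div}(vX)\,dx.$$

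In view of (5.1), it follows that

$$\mathcal R=\int_\Omega\rho\,X\cdot\nabla w\,dx+O\big(\varepsilon_1+|\rho_0|_1|w|_\infty\big).$$

Finally, $w=S\rho-q$, and an integration by parts gives

$$\Big|\int_\Omega\rho\,X\cdot\nabla S\rho\,dx\Big|\le C\int_\Omega|\nabla S\rho|^2dx=C\int_\Omega\rho\,(w+q)\,dx.$$

The result now follows from Lemma 5.2. □

The last ingredient is finite-dimensional. We use three classical facts (see [6]):

- An analytic function is constant on its critical set near any critical point.
- Every point in the closure of a subanalytic set is the endpoint of an analytic arc lying otherwise in that set.
- A bounded subanalytic function on an interval $(0,\tau_0)$ has a Puiseux expansion at $0$.

LEMMA 5.9. *Let $F(\xi)$ be a scalar function and $q(\xi)$ a vector function, both analytic near $0$, with $F(0)=0$, $\nabla F(0)=0$ and $q(0)=0$. Set*

$$\Theta(\xi,m)=|\nabla F-m\cdot\nabla q|+|q|^2+|m|^2.$$

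*Then there exist $\delta,C>0$ such that $|F-\frac12m\cdot q|\le C\Theta^{1+\delta}$ for all small $\xi$ and $m$.*

*Proof.* Put $f=F-\frac12m\cdot q$. On a small closed ball, $f=0$ wherever $\Theta=0$. The maximum of $|f|$ over the points of this ball with $\Theta\le\tau$ is a subanalytic function of $\tau$. It is therefore enough to show that this maximum is $o(\tau)$.

If it is not, then for some $c>0$ there is an analytic arc $(\xi(\tau),m(\tau))$ with $\Theta=0$ at $\tau=0$ and $|f|>c\Theta$ for $\tau>0$. Along this arc, $\Theta\asymp\tau^k$ for an integer $k\ge1$, and

$$\frac{df}{d\tau}=(\nabla F-m\cdot\nabla q)\cdot\frac{d\xi}{d\tau}+\frac12\Big(m\cdot\frac{dq}{d\tau}-q\cdot\frac{dm}{d\tau}\Big).$$

The first term is $O(\tau^k)$. Both $m$ and $q$ vanish to order at least $j=\lceil k/2\rceil$. In the second term, the coefficients of $\tau^{2j-1}$ cancel, so it is $O(\tau^{2j})$. Hence $f=O(\tau^{k+1})$, a contradiction. □

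*Proof of Theorem* 2.4. By (5.8), $\nabla F(0)=0$. Let $\delta\le1/10$ be given by Lemma 5.9 for $F$ and $q_\xi$. Then choose $\gamma$ so that

$$(2-\gamma)(1+\delta)>2.$$

Since $L$ is quadratic in $p$, we have $L(p,W)-L(p_\xi,W)=\frac12\int\rho\,(v+v_\xi-q)$. Therefore

$$(5.10)\qquad L(p,W)-L_*=\Big(F-\frac12m\cdot q\Big)+\frac12\int_\Omega\rho_0(v+v_\xi)\,dx+\frac12\int_\Omega(p-\chi)(2v-w)\,dx.$$

The last term is at most $g+C\varepsilon_1|w|_\infty\le C\beta^{9/4}$ in absolute value. By Lemmas 5.2 and 5.7,

$$\Theta(\xi,m)\le C\big(\varepsilon_1+|P(p)-P(p_*)|+\beta^{2-\gamma}\big).$$

Lemma 5.9 and (5.10) thus give

$$L_*-L(p,W)\le C\big(\varepsilon_1+|P(p)-P(p_*)|\big)^{1+\delta}+C\beta^{(2-\gamma)(1+\delta)}-\frac12\int_\Omega\rho_0(v+v_\xi)\,dx.$$

If $e\ge\varepsilon^{2/3}$, then $\beta\le2e$, and the last two terms have a negative sum by Lemma 5.4. If $e<\varepsilon^{2/3}$, they are bounded by $C\beta^{2-\gamma}\le C\varepsilon^{5/4}$, by Lemma 5.2. Letting $\varepsilon$ decrease to $g^{1/2}$, we obtain (2.5) with $\delta/2$ in place of $\delta$.

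When $W=W_*$, we apply Lemma 5.9 to the restricted family $\xi=(\xi',0)$. Then $\dot W=0$ in Lemma 5.7, and the term $|P(p)-P(p_*)|$ does not appear. □

**6. Applications: Vortex Patches and Plasma Equilibria in Symmetric Domains.** We call $\Omega$ *Steiner symmetric* if each of its nonempty vertical sections is an interval centered on the $x_1$-axis. Such a domain may have any number of lobes and necks.

THEOREM 6.1. *In addition to* (1.1), *assume that $\Omega$ is Steiner symmetric and that $\zeta$ is harmonic, even in $x_2$ and nondecreasing in $|x_2|$. For instance, $\zeta$ may be constant or affine in $x_1$. Then every equilibrium is of cross type. Consequently, in each of the cases* (A), (B) *and* (C), *every sequence generated by Algorithm 1 converges as in Theorem* 2.2.

*Proof.* Let $(p,W)$ be an equilibrium, and put $u=Sp$ and $D=\{v>0\}$. We may assume that $p\neq0$. Since $-\Delta v=p$, and $\Delta v=0$ a.e. on $\{v=0\}$, we have $p=1_D$.

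We first use the method of moving planes [10]. For $\mu>0$, put

$$\Omega_\mu=\Omega\cap\{x_2>\mu\},\qquad w_\mu(x)=u(x_1,2\mu-x_2)-u(x).$$

Suppose that $w_\mu\ge0$ in $\overline D\cap\Omega_\mu$, as is the case for large $\mu$. Then $D$ contains the reflection of $D\cap\Omega_\mu$, so $w_\mu$ is superharmonic in $\Omega_\mu$. On the boundary of each component of $\Omega_\mu$, it is nonnegative and not identically zero. Hence $w_\mu>0$ in $\Omega_\mu$ and, by Hopf's lemma, $u_{x_2}<0$ on $\Omega\cap\{x_2=\mu\}$.

As $u\in C^1$ and $\overline D$ is compact in $\Omega$, the supposition then holds for all nearby $\mu$. It is also a closed condition, so it holds for every $\mu>0$. Repeating the argument from below, we conclude that $u$ is even in $x_2$ and that $v_{x_2}\le u_{x_2}<0$ for $x_2>0$. In particular, $D$ has the form $\{|x_2|<h(x_1)\}$, and all singular points lie on the axis.

Let $0$ be a singular point. Since $p$ is nonincreasing in $x_2>0$, the function $-u_{x_2}$ is positive and superharmonic there. By Hopf's lemma,

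$$(6.2)\qquad v(x)\le v(x_1,0)-cx_2^2\quad\text{near }0.$$

Suppose that $0$ is not a cross, so that $|v|\le C|x|^2$. Then $A(R)$ is bounded, and (6.2) gives $h(x_1)\le C|x_1|$ near $0$. Since $\operatorname{Re}y^{-2}=\partial_{y_2}(y_2/|y|^2)$, we have

$$\operatorname{Re}A(R)=\frac1\pi\int_{|y_1|>R}\frac{h(y_1)}{y_1^2+h(y_1)^2}\,dy_1+O(1).$$

So $h(y_1)/y_1^2$ is integrable near $0$, and $D$ has density zero at $0$.

Any subsequential limit of $R^{-2}v(Rx)$ as $R\to0$ is therefore harmonic and nonpositive. It vanishes at $0$, and hence identically. This contradicts (6.2), and so $0$ is a cross. □

We close by showing that crosses really occur under the assumptions of Theorem 6.1, using a device from [3]. Take $\zeta=1$. Let $\Omega$ be Steiner symmetric and also symmetric in $x_1$, and let it contain the unit discs centered at $(\pm2,0)$. Assume that its neck at the origin is so narrow that $S1(0)<\frac18\log2$.

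Let $\mathcal C_0$ be the set of $p\in\mathcal C$ which are even in both variables and equal to $1$ in the discs of radius $1/2$ centered at $(\pm2,0)$. For $p\in\mathcal C_0$, comparison with the unit discs gives $Sp\ge\frac18\log2>Sp(0)$ in these smaller discs. The map

$$p\mapsto\{\tilde p\in\mathcal C_0;\ \tilde p\in H(Sp-Sp(0))\}$$

thus has nonempty convex values and a weakly closed graph. By the Kakutani–Fan theorem, it has a fixed point $p$. Then $(p,Sp(0))$ is an equilibrium with $v(0)=0$ and, by symmetry, $\nabla v(0)=0$. By Theorem 6.1, the origin is a cross.

---

1. P.-A. ABSIL, R. MAHONY & B. ANDREWS, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, v. 16, 2005, pp. 531–547.
2. J. ANDERSSON, H. SHAHGHOLIAN & G. S. WEISS, "Uniform regularity close to cross singularities in an unstable free boundary problem," *Comm. Math. Phys.*, v. 296, 2010, pp. 251–270.
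3. J. ANDERSSON & G. S. WEISS, "Cross-shaped and degenerate singularities in an unstable elliptic free boundary problem," *J. Differential Equations*, v. 228, 2006, pp. 633–640.
4. H. ATTOUCH, J. BOLTE & B. F. SVAITER, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, v. 137, 2013, pp. 91–129.
5. H. BERESTYCKI, E. FERNÁNDEZ-CARA & R. GLOWINSKI, "A numerical study of some questions in vortex ring theory," *RAIRO Anal. Numér.*, v. 18, 1984, pp. 7–85.
6. E. BIERSTONE & P. D. MILMAN, "Semianalytic and subanalytic sets," *Inst. Hautes Études Sci. Publ. Math.*, v. 67, 1988, pp. 5–42.
7. A. CHAMBOLLE, I. MAZARI-FOUQUER & Y. PRIVAT, "Stability of optimal shapes and convergence of thresholding algorithms in linear and spectral optimal control problems," *Math. Ann.*, v. 392, 2025, pp. 4181–4219.
8. E. FERNÁNDEZ-CARA & C. MORENO, "Critical point approximation through exact regularization," *Math. Comp.*, v. 50, 1988, pp. 139–153.
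9. L. FERRERI & I. MAZARI-FOUQUER, "Convergence of the thresholding scheme for energy minimisation," arXiv:2612.21713, 2026.
10. B. GIDAS, W.-M. NI & L. NIRENBERG, "Symmetry and related properties via the maximum principle," *Comm. Math. Phys.*, v. 68, 1979, pp. 209–243.
11. C.-Y. KAO, S. A. MOHAMMADI & B. OSTING, "Linear convergence of a rearrangement method for the one-dimensional Poisson equation," *J. Sci. Comput.*, v. 86, 2021, article 6.
12. T. KATO, *Perturbation Theory for Linear Operators*, 2nd ed., Springer-Verlag, Berlin, 1976.
13. R. MONNEAU & G. S. WEISS, "An unstable elliptic free boundary problem arising in solid combustion," *Duke Math. J.*, v. 136, 2007, pp. 321–341.
14. L. SIMON, "Asymptotics for a class of non-linear evolution equations, with applications to geometric problems," *Ann. of Math.* (2), v. 118, 1983, pp. 525–571.
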